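# Chaotic partial synchrony off the Ott–Antonsen manifold in bipartite oscillator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partially synchronized (PS) regime of the bipartite Kuramoto–Sakaguchi model, one population fires in unison while the other skips cycles. On the Ott–Antonsen manifold this motion is at most quasiperiodic. We prove that this regularity is exceptional. Take any phase distribution of the unsynchronized population that is not a Poisson kernel and has no cluster holding half or more of the oscillators. Then, for suitable parameters with strongly unequal couplings, the invariant Watanabe–Strogatz leaf of that distribution carries a strange PS attractor with a Sinai–Ruelle–Bowen measure. This covers every configuration of three or more distinct phases. Moreover, on one open set of parameters, chaotic partial synchrony occurs with positive probability for all finite sizes with at least four unsynchronized oscillators. For equal couplings we obtain strange attractors on leaves arbitrarily close to the Ott–Antonsen manifold. The proofs are not computer assisted.

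---

During rhythms generated by excitatory and inhibitory neurons, many cells fire irregularly and in only a fraction of the cycles. Models usually obtain this behavior from noise, random connectivity or delays [1]. Whether such ingredients are necessary can be asked in a minimal setting, the Kuramoto–Sakaguchi (KS) model on a bipartite network [2,3]:

$$\dot\theta^A=\omega_A+K_B\,\mathrm{Im}\big(e^{i\alpha}z_Be^{-i\theta^A}\big),\qquad \dot\theta^B=\omega_B+K_A\,\mathrm{Im}\big(e^{i\alpha}z_Ae^{-i\theta^B}\big).\tag{1}$$

Here $\theta^A$ and $\theta^B$ stand for the phase of any oscillator of population A or B, and $z_A,z_B$ are the population averages of $e^{i\theta}$.

Pomés, Pietras and Montbrió [3] used the Ott–Antonsen (OA) ansatz [4] to show that Eqs. (1) have stable PS states, in which A is synchronized and B is not entrained. They identified these states as a form of self-organized quasiperiodicity [5]. They also pointed out that quasiperiodic motion falls short of the irregularity of neuronal recordings.

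The OA manifold is one of the many invariant leaves provided by Watanabe–Strogatz theory [6,7], and other leaves can behave differently [8]. When A is synchronized, Eqs. (1) describe a star network. Its OA dynamics, including a homoclinic loop that we use below, was analyzed by Vlasov, Pikovsky and Macau [9]. For $\sin2\alpha=0$ the star network has the form of a resistively loaded Josephson array, where simulations show neutrally stable chaos off the OA manifold [7]. Chaos has also been found numerically in two KS populations with self-coupling [10] and in three theta neurons [11]. These works give no proof of attracting chaos and do not determine which leaves can support it.

In this Letter we determine the leaves that support chaotic partial synchrony, among all leaves without a cluster of mass $\ge 1/2$. The answer is every leaf except the OA manifold.

We rescale time so that $K_A=1$ and write $k=K_B$ and $\Delta=\omega_A-\omega_B$. The parameter space is

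$$\Pi=\{(\Delta,k,\alpha):\ \Delta\in\mathbb R,\ k>0,\ 0<\alpha<\pi/2\}.$$

Population A has $N_A\ge1$ oscillators. Population B has $N_B$ oscillators or is a continuum.

*Leaves and PS states.—* Population B evolves by Möbius maps of the unit disc $\mathbb D$ [6,7]. We may therefore write $\varphi=\theta^B-\theta_1^A-\alpha$ as

$$e^{i\varphi}=g(b)=\frac{w+e^{-i\vartheta}b}{1+\bar w e^{-i\vartheta}b},\qquad w\in\mathbb D,\quad \vartheta\in\mathbb T,$$

where the labels $b$ have a fixed distribution $\nu$ on the unit circle. The *leaf* of $\nu$ is the set of its Möbius images.

We call a leaf *admissible* if $\nu$ has no atom of mass $\ge1/2$. Put $c_j=\int b^j\,d\nu$. An admissible leaf has a representative with $c_1=0$, unique up to rotation [12,13], and this representative has $|c_2|<1$. The leaf is the OA manifold of Poisson kernels exactly when this representative has $c_j=0$ for all $j\ge1$.

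Modulo a common rotation, the phase space is $\mathcal M=\mathbb T^{N_A-1}\times\mathbb D\times\mathbb T$, with coordinates $\theta^A_i-\theta^A_1$, $w$ and $\vartheta$. The *PS manifold* $\mathcal P\cong\mathbb D\times\mathbb T$ is the invariant set on which A is synchronized. On $\mathcal P$,

$$\dot\varphi=-\kappa-\sin\varphi,\qquad \kappa=\dot\theta^A-\omega_B=\Delta+k\,\mathrm{Im}(e^{2i\alpha}Z),\tag{2}$$

where $Z=\int g\,d\nu$. Equivalently,

$$\dot w=\tfrac12(1-w^2)-i\kappa w,\qquad \dot\vartheta=\kappa+\mathrm{Im}\,w,\qquad Z=w+(1-|w|^2)\sum_{j\ge1}c_j(-\bar w)^{j-1}e^{-ij\vartheta}.\tag{3}$$

Since $\varphi+\vartheta-\arg b$ stays bounded, the time average of $\dot\vartheta$ is the difference between the mean frequencies of A and B.

A *chaotic PS state* is an ergodic invariant probability measure $\mathfrak m$ with compact support in $\mathcal P$ and the following properties.

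1. It is a Sinai–Ruelle–Bowen (SRB) measure with one positive Lyapunov exponent. Apart from the flow direction, all its other exponents in $\mathcal M$ are negative.
2. A set of positive volume in $\mathcal M$ consists of orbits that converge exponentially to $\mathfrak m$-typical orbits and share their positive exponent.
3. Population B skips cycles: $\int\dot\vartheta\,d\mathfrak m>0$.
4. The frequency $\dot\theta^A(t)$ of the rhythm and the relative phase $\varphi(t)$ of each single B oscillator are processes of positive entropy.

*Main results.—*

**Theorem 1.** *Fix an admissible leaf, represented by $\nu$ with $c_1=0$, and any $N_A\ge1$.*

*(a) If the leaf is the OA manifold, then for all parameters every ergodic invariant measure on $\mathcal P$ is stationary, periodic or quasiperiodic.*

*(b) Otherwise there is a smooth arc in $\Pi$, with $k$ large, on which the parameters admitting a chaotic PS state have positive length. The same holds for all $C^\infty$-nearby arcs and all measures weakly close to $\nu$. In addition, $\mathcal P$ contains a horseshoe for an open set of parameters. For a residual subset of a subarc, $\mathcal P$ contains infinitely many periodic orbits that are attracting in $\mathcal M$.*

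If $c_2\neq0$, our arc has $\Delta<0$ and $\sin2\alpha\approx|c_2|$. If $c_2=0$, it has $\Delta>0$ and small $\alpha$. Part (b) applies to the leaf of every configuration of $N_B\ge3$ distinct phases. This size is optimal, since for $N_B\le2$ Eq. (2) is a flow in dimension at most two.

For $N_B\ge4$ the initial condition selects among a continuum of leaves. This makes chaos observable on an open set of parameters.

**Theorem 2.** *There is a nonempty open set $\mathcal U\subset\Pi$, with $k$ large and $\Delta<0$, with the following property. For every parameter in $\mathcal U$, every $N_A\ge1$ and every $N_B\ge4$, there is a set of initial phases of positive Lebesgue measure in $\mathbb T^{N_A+N_B}$ for which:*

- *population A synchronizes exponentially fast;*
- *the distances between B oscillators stay bounded away from zero;*
- *$(\theta^A-\theta^B)/t$ has a positive limit;*
- *the largest Lyapunov exponent is positive.*

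Unequal couplings are not needed for chaos. It also occurs in the parameter plane $K_A=K_B$ studied in [3].

**Theorem 3.** *Let $k=1$ and let $\Delta<2$ be sufficiently close to $2$. There are arbitrarily small $\eta>0$ for which the conclusions of Theorem 1(b) hold for $d\nu=(1+2\eta\cos2\theta)\,d\theta/2\pi$, along an arc on which $k$ and $\Delta$ keep these values and $\alpha=O(\eta)$. In particular, they hold on suitable leaves for every sufficiently large $N_B$.*

Theorem 1(a) is immediate. On the OA manifold $Z=w$, so $w$ obeys a planar equation, whose recurrent orbits are equilibria or cycles. Over these, $\vartheta$ evolves by rigid rotations. The rest of the Letter proves the other statements.

*From tangencies to attractors.—* The bipartite structure ties the stability of A to the dissipation within $\mathcal P$. For the OA fixed point, this is the relation $\lambda=\lambda_++\lambda_-$ noted in [3].

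**Lemma 1.** *The divergence of (3) with respect to $(1-|w|^2)^{-2}d^2w\,d\vartheta$ is $\Xi=-k\,\mathrm{Re}(e^{2i\alpha}Z)$. Infinitesimal phase differences within A grow at the same rate $\Xi$. Along a periodic orbit in $\mathcal P$,*

$$\oint\Xi\,dt=k\sin2\alpha\oint\mathrm{Im}\,Z\,dt.\tag{4}$$

*Proof.* The vector field (3) is $\kappa\mathcal R+\mathcal S$, where $\mathcal R=(-iw,1)$ and $\mathcal S=(\frac12(1-w^2),\mathrm{Im}\,w)$ both preserve the given volume. Since $\mathcal RZ=-iZ$, the divergence is $\mathcal R\kappa=\Xi$.

A difference $d=\theta_i^A-\theta_1^A$ obeys $\dot d=k\,\mathrm{Im}[e^{2i\alpha}Z(e^{-id}-1)]=\Xi d+O(d^2)$.

Finally, (2) gives $\frac{d}{dt}\int\log|g'|\,d\nu=-\mathrm{Re}\,Z$. Hence $\oint\mathrm{Re}\,Z\,dt=0$, which yields (4). ∎

We say that a smooth family of three-dimensional flows with parameter $a$ has a *good tangency* if, at some value of $a$:

- a saddle periodic orbit has a quadratic homoclinic tangency that unfolds with nonzero speed in $a$;
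- its multipliers satisfy $|\lambda|<1<|\Lambda|$, $|\lambda\Lambda|<1$ and $\log|\lambda|/\log|\Lambda|\notin\mathbb Q$;
- near the periodic orbit and the tangency orbit there is a return map, and $\vartheta$ increases by $2\pi$ at each return.

We use the following known result; see [14,15] and, for the SRB measure, [16, Theorem 9].

**Tangency theorem.** *Let a $C^\infty$ family of surface diffeomorphisms generically unfold, at $a=a_0$, a quadratic homoclinic tangency of a saddle with $0<\lambda<1<\Lambda$ and $\lambda\Lambda<1$. Assume that $(\lambda,\Lambda)$ lies in the open dense set where the finite-order nonresonance conditions of Sternberg's theorem hold. Then every neighborhood of $a_0$ contains:*

*(i) a set of positive measure for which an iterate has a Hénon-like attractor carrying an ergodic SRB measure, with exponents $\chi_+>0$ and $\chi_++\chi_-<0$;*

*(ii) values with transverse homoclinic points;*

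*(iii) an interval with a residual subset for which there are infinitely many sinks.*

The result is local near the closure of the tangency orbit. It therefore applies to return maps, or to their squares if a multiplier is negative.

**Lemma 2.** *Suppose a family has a good tangency. Then every sufficiently $C^\infty$-close family of the form (3) has chaotic PS states for a set of $a$ of positive measure. It also has the horseshoes and attracting periodic orbits described in Theorem 1(b).*

*Proof.* The hypotheses of the tangency theorem are open, so they hold for nearby families. Let $\mathfrak m$ be the suspension of a measure from (i). Then $\int\Xi\,d\mathfrak m<0$, and by Lemma 1 all exponents transverse to $\mathcal P$ are negative. The unstable manifolds of $\mathfrak m$ in $\mathcal M$ thus lie in $\mathcal P$, which gives property 1.

By absolute continuity of the stable lamination, the stable manifolds of typical points fill a set of positive volume [17]. Orbits on them have the same exponents [18]. This is property 2. Property 3 holds because each return adds $2\pi$ to $\vartheta$.

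The measure $\mathfrak m$ has positive entropy by the entropy formula [19]. Two orbits $g_1(t),g_2(t)$ with the same signal $\kappa(\cdot)$ are driven by the same circle flow (2), so $g_1^{-1}g_2$ is constant. They stay at constant distance in a left-invariant metric on the Möbius group. The fibers of the factor map onto $\kappa(\cdot)$ therefore have zero topological entropy, and this factor has the full entropy of $\mathfrak m$ [20]. Any single $\varphi(\cdot)$ determines $\kappa=-\dot\varphi-\sin\varphi$. This proves property 4.

Horseshoes follow from (ii) and persist under perturbation. The sinks in (iii) attract in $\mathcal M$ by Lemma 1. ∎

*The limit of strong feedback.—* Assume $c_1=0$. Put $h=(2k)^{-1/2}$, $w=hu$ and $\delta=2h\Delta$. Measure time in units of $2h$ and rescale $\kappa$ accordingly. Then (3) becomes

$$\dot u=1-h^2u^2-i\kappa u,\qquad \dot\vartheta=\kappa+2h^2\,\mathrm{Im}\,u,\qquad \kappa=\delta+\mathrm{Im}(e^{2i\alpha}U),\tag{5}$$

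$$U=u+(1-h^2|u|^2)\sum_{j\ge2}h^{j-2}c_j(-\bar u)^{j-1}e^{-ij\vartheta}.$$

Since $|c_j|\le1$, this system converges as $h\to0$, with all derivatives on compact sets and uniformly in $\nu$. In terms of $p=ue^{i\vartheta}$, the limit is

$$\dot p=e^{i\vartheta},\qquad \dot\vartheta=\kappa=\delta+\mathrm{Im}\big[e^{2i\alpha}(p-c_2\bar p)e^{-i\vartheta}\big].\tag{6}$$

Thus $p$ moves at unit speed along a plane curve of curvature $\kappa$. The leaf enters only through $c_2$.

*Leaves with $c_2\ne0$.—* Here $q=|c_2|$ is an arbitrary number in $(0,1)$, so we cannot perturb from the OA manifold. We use exact straight-line solutions of (6) instead.

Write $2\alpha=\pi-\beta$ with $0<\beta<\pi/2$. Rotating $\nu$ only shifts $\vartheta$, so we may take $c_2=-iqe^{i\beta}$. Set $\delta=-\varepsilon\sqrt{\cos\beta}$ and $x+iy=p\sqrt{\cos\beta}$, and multiply time by $\sqrt{\cos\beta}$. Then

$$\dot x=\cos\vartheta,\quad \dot y=\sin\vartheta,\quad \dot\vartheta=\kappa=-\varepsilon+(x+my)\sin\vartheta-(y+\mu x)\cos\vartheta,\tag{7}$$

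with $m=(q+\sin\beta)/\cos\beta$ and $\mu=(q-\sin\beta)/\cos\beta$. We introduce the parameter $a>0$ by

$$\frac{\mu}{m}=\frac{q-\sin\beta}{q+\sin\beta}=a^2\varepsilon^4.\tag{8}$$

We may solve (8) for $\beta$ at fixed $q$, or for $q$ at fixed $\beta$. In both cases $m$ is an analytic function of $a^2\varepsilon^4$ with a value $m_0>0$ at zero. Differentiating $\kappa$ gives

$$\dot\kappa=\Xi\kappa+m\sin^2\vartheta-\mu\cos^2\vartheta,\qquad \Xi=(x+my)\cos\vartheta+(y+\mu x)\sin\vartheta,\tag{9}$$

where $\Xi$ is the divergence of (7). In particular, there are straight-line solutions with the two slopes $\pm a\varepsilon^2$. The orbits we construct run back and forth near these lines and make sharp U-turns at $|x|\sim1/\varepsilon$.

Describe right and left turning points by

$$(x,y,\vartheta)=\pm(X/\varepsilon,\ \varepsilon Y,\ \pi/2).$$

Follow the orbit backward from the right point, or forward from the left point, until $x=0$. Denote the resulting values of $(\vartheta/\varepsilon^2,\kappa/\varepsilon^4)$ by $F^+(X,Y,a)$ and $F^-(X,Y,a)$, respectively. For small $\vartheta$, the pair $(\vartheta,\kappa)$ is a coordinate system on $\{x=0\}$.

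**Lemma 3.** *As $\varepsilon\to0$,*

$$F^\pm\to\Big(S^\pm,\ \mp\sqrt{\tfrac\pi2}\,m_0\big[(S^\pm)^2-a^2\big]\Big),\qquad S^\pm=\frac{Y\pm1}{X}\mp\frac{\pi}{2X^2},$$

*with all derivatives, uniformly for $X\in[1,4]$ and bounded $(Y,a)$. The passage takes time $O(1/\varepsilon)$.*

*Proof.* The map $(x,y,\vartheta,t)\mapsto(-x,y,-\vartheta,-t)$ preserves $\kappa$ and changes $(m,\mu)$ into $(-m,-\mu)$. It therefore suffices to treat $F^+$, allowing either sign of $m_0$.

We let $(X,Y,a)$ range over a bounded complex domain with $\frac12<|X|<5$ and $|\arg X|<\pi/10$. The construction below is holomorphic in these variables. By Cauchy's estimates, uniform convergence then implies convergence of all derivatives.

*Step 1: the turn.* Use $\vartheta\in[\varepsilon^{3/2},\pi/2]$ as the independent variable. As long as $|x-X/\varepsilon|\le1$ and $|y-\varepsilon Y|\le10\varepsilon$, Eq. (7) gives

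$$\kappa=\frac X\varepsilon\sin\vartheta\,\big(1+O(\varepsilon^{1/2})\big).$$

Integrating $dx/d\vartheta=\cos\vartheta/\kappa$ and $dy/d\vartheta=\sin\vartheta/\kappa$ shows that both bounds persist. At $\vartheta=\varepsilon^{3/2}$ we obtain

$$x_1=\frac X\varepsilon+O(\varepsilon|\log\varepsilon|),\qquad y_1=\varepsilon\Big(Y-\frac{\pi}{2X}\Big)+O(\varepsilon^{3/2}),\qquad \kappa_1=O(\varepsilon^{1/2}).$$

This step takes time $O(\varepsilon|\log\varepsilon|)$.

*Step 2: the straight run.* Now use $x$, on the segment from $x_1$ to $0$, as the independent variable. We have $dy/dx=\tan\vartheta$, $d\vartheta/dx=\kappa/\cos\vartheta$ and, by (9),

$$\frac{d\kappa}{dx}=P\kappa+R,\qquad P=\frac{\Xi}{\cos\vartheta},\qquad R=(m\tan^2\vartheta-\mu)\cos\vartheta .$$

As long as $|\vartheta|\le\varepsilon^{5/4}$, we have $y=O(\varepsilon^{1/4})$, $P=x+O(\varepsilon^{1/4})$ and $R=O(\varepsilon^{5/2})$. For $s$ on the segment with $|s|\ge|x|$, the kernel $G(x,s)=\exp(-\int_x^sP)$ then satisfies $|G|\le Ce^{-(|s|^2-|x|^2)/4}$. Variation of constants gives

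$$\kappa(x)=G(x,x_1)\kappa_1-\int_x^{x_1}G(x,s)R(s)\,ds,\tag{10}$$

and hence

$$|\kappa(x)|\le C\varepsilon^{1/2}e^{-|x_1|(|x_1|-|x|)/4}+\frac{C\varepsilon^{5/2}}{1+|x|}.$$

Integrating this bound yields $\vartheta=O(\varepsilon^{3/2})$. So the assumption $|\vartheta|\le\varepsilon^{5/4}$ persists down to $x=0$, and the run takes time $O(1/\varepsilon)$.

*Step 3: the limit.* Let $x_2$ be the point of the segment with $|x_2|=|x_1|-\varepsilon^{1/2}$. On $[0,x_2]$ the first term of the last bound is exponentially small. Hence $\vartheta$ varies there by $O(\varepsilon^{5/2}|\log\varepsilon|)$.

At $x_2$ we have $y=y_1+O(\varepsilon^2)$ and $\kappa=O(\varepsilon^{5/2})$. The formula for $\kappa$ in (7) then gives $x_2\vartheta(x_2)=\varepsilon+y_1+O(\varepsilon^2)$. Therefore, uniformly on $[0,x_2]$,

$$\vartheta=\varepsilon^2\big(S^++o(1)\big),\qquad R=\varepsilon^4m_0\big[(S^+)^2-a^2+o(1)\big].$$

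Insert this in (10) at $x=0$. The contributions of $\kappa_1$ and of $[x_2,x_1]$ are exponentially small. Also $G(0,s)\to e^{-s^2/2}$, with a Gaussian majorant. The integral of $e^{-s^2/2}$ along the ray is $\sqrt{\pi/2}$, which gives the claim. ∎

**Proposition 1.** *There are arbitrarily small $\varepsilon>0$ for which the family (7), (8) has a good tangency at a value of $a$ close to $1/(2\pi)$.*

*Proof.* Let $T:(X,Y)\mapsto(X',Y')$ take a left turning point to the next right turning point. The flow crosses both sections transversally, so $T$ is a local diffeomorphism. System (7) is invariant under $(x,y,\vartheta)\mapsto(-x,-y,\vartheta+\pi)$. Hence $T^2$ is a return map, and it adds $2\pi$ to $\vartheta$.

*Step 1: two branches of $T$.* We have $T(X,Y)=(X',Y')$ whenever $F^-(X,Y,a)=F^+(X',Y',a)$. By Lemma 3, the limiting equations have the solutions $S^-=S^+=\tau a$ with $\tau=\pm1$. At these solutions the Jacobian with respect to $(Y,Y')$ is nonzero. For $X,X'\in[1,4]$ and $a$ near $1/(2\pi)$, the implicit function theorem gives two branches,

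$$Y=f_\tau(X,X')\to1+\tau aX-\frac{\pi}{2X},\qquad Y'=\hat f_\tau(X,X')\to-1+\tau aX'+\frac{\pi}{2X'}.$$

The convergence holds with all derivatives, including those in $a$. A sequence $(X_j,\tau_j)$ defines an orbit of $T$ if, for every $j$,

$$e_j:=f_{\tau_j}(X_j,X_{j+1})-\hat f_{\tau_{j-1}}(X_{j-1},X_j)=0.$$

In the limit these equations decouple, as in the anti-integrable limit of Aubry and Abramovici [21]:

$$e_j\to2+(\tau_j-\tau_{j-1})\,aX_j-\frac{\pi}{X_j}.\tag{11}$$

*Step 2: a dissipative saddle.* For $\tau_j\equiv1$, the limit (11) has the simple zero $\pi/2$. So $T$ has a fixed point with $X_*\to\pi/2$. There,

$$|\mathrm{tr}\,DT|=\frac{|\partial_{X'}\hat f_+-\partial_Xf_+|}{|\partial_{X'}f_+|}\to\infty,$$

because the numerator tends to $4/\pi$ and the denominator to $0$.

The corresponding closed curve in the $(x,y)$ plane has length $L=O(1/\varepsilon)$. Let $\mathcal A$ be its signed area. Equations (7) and (9) give

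$$2\pi=\oint\kappa\,dt=-\varepsilon L+2\mathcal A,\qquad \oint\Xi\,dt=-(m-\mu)\mathcal A .$$

Thus $\mathcal A=\pi+\varepsilon L/2$, and $\det DT^2=e^{-(m-\mu)\mathcal A}$ stays in a compact subset of $(0,1)$. The orbit is therefore a dissipative saddle. The ratio $\log|\lambda|/\log|\Lambda|$ is less than $-1$ and tends to $-1$ as $\varepsilon\to0$.

*Step 3: the tangency.* Take $\tau_0=-1$ and $\tau_j=1$ for $j\ne0$. For $j\neq0$, the limit (11) has positive derivative on $[1,4]$ and one zero in $(1,4)$. This zero is $\pi/2$ for $j\ne1$, and is close to $\pi(\sqrt2-1)$ for $j=1$.

Each equation $e_j=0$ with $j\neq0$ can thus be solved for $X_j$ as a function of $(X_{j-1},X_{j+1},a)$. For small $\varepsilon$, its Lipschitz constant in each neighbor is below $1/4$. The contraction principle in $\ell^\infty$ then determines all $X_j$ as smooth functions of $(X_0,a)$, with derivatives bounded uniformly in $\varepsilon$. It also gives $|X_j-X_*|\le C2^{-|j|}$.

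Consequently, as $X_0$ varies, the graph $Y=\hat f_+(X_{-1},X_0)$ is an arc of the unstable manifold of the saddle. The graph $Y=f_-(X_0,X_1)$ is an arc of its stable manifold. Their vertical distance is $e_0$, and with all derivatives

$$e_0\to2-2aX_0-\frac\pi{X_0}=-\frac{(X_0-\pi)^2}{\pi X_0}-2X_0\Big(a-\frac1{2\pi}\Big).$$

For every small $\varepsilon$ there is therefore a generically unfolding quadratic tangency near $(X_0,a)=(\pi,1/(2\pi))$. It depends continuously on $\varepsilon$.

By Step 2, the ratio $\log|\lambda|/\log|\Lambda|$ at the tangency is continuous and nonconstant on every interval $(0,\varepsilon_0)$. So it is irrational for some arbitrarily small $\varepsilon$. ∎

Now fix $q$, solve (8) for $\beta$, and fix $\varepsilon$ as in Proposition 1. For small $h$, Lemma 2 applies to (5) along the arc

$$a\mapsto(\Delta,k,\alpha)=\Big(-\frac{\varepsilon\sqrt{\cos\beta}}{2h},\ \frac1{2h^2},\ \frac{\pi-\beta}2\Big).$$

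The series in (3) converges geometrically on compact sets. Nearby arcs and weakly nearby measures therefore give $C^\infty$-close families. This proves Theorem 1(b) when $c_2\ne0$.

*Leaves with $c_2=0$.—* Since $\nu$ is not uniform, there is a smallest $n\ge3$ with $c_n\neq0$. Put $\eta=h^{n-2}$ and $2\alpha=\eta a$. In (5) we then have

$$\kappa=\delta+\mathrm{Im}\,u+\eta\Big\{a\,\mathrm{Re}\,u+\mathrm{Im}\big[c_n(-\bar u)^{n-1}e^{-in\vartheta}\big]+O(h+\eta)\Big\}.$$

For the moment we treat $h$ and $\eta$ as independent small parameters.

Let $\delta=\rho+1/\rho$ with $0<\rho<1$, and write $\xi=\mathrm{Re}\,u$. At $h=\eta=0$ we have $\dot\kappa=-\xi\kappa$, and $E=\frac12|u|^2+\log(\delta+\mathrm{Im}\,u)$ is conserved. Setting $\kappa=\rho e^\sigma$ gives

$$\xi=-\dot\sigma,\qquad \ddot\sigma=(e^\sigma-1)(1-\rho^2e^\sigma).$$

The saddle $u=-i/\rho$, where $\sigma=0$, has a homoclinic loop. On the loop $\sigma>0$ and

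$$\tfrac12\dot\sigma^2=W_\rho(\sigma):=e^\sigma-1-\sigma-\tfrac{\rho^2}2(e^\sigma-1)^2,\qquad |u|^2=\rho^{-2}-2\sigma.\tag{12}$$

We place the maximum of $\sigma$ at $t=0$ and take $\vartheta(0)=0$.

Near the loop $\dot\vartheta>0$, so we can use $\vartheta$ as time and apply Melnikov's method [22]. The saddle continues to a saddle periodic orbit. Near the top of the loop, its unstable and stable manifolds meet the cylinder $\{\xi=0\}$ in two graphs over the phase $\vartheta_0$.

For $\eta=0$ and all small $h$ these graphs coincide, because the equation for $u$ is autonomous and reversible under $(u,t)\mapsto(-\bar u,-t)$. Their separation, measured by $E$, is therefore $\eta[M+O(h+\eta)]$ with all derivatives. Since $dE(-iu)=-\xi/\kappa$ on the loop, the Melnikov function is

$$M(\vartheta_0,a)=-aD+(-1)^n\,\mathrm{Im}\big(c_nI\,e^{-in\vartheta_0}\big),\tag{13}$$

$$D=\int_{-\infty}^{\infty}\frac{\xi^2}{\kappa}\,dt>0,\qquad I=\int_{-\infty}^{\infty}\frac\xi\kappa\,\bar u^{\,n-1}e^{-in\vartheta}\,dt .$$

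**Lemma 4.** *For each $n\ge3$, we have $I\neq0$ when $\rho$ is small enough.*

*Proof.* Let $Q=1/\kappa+i\bar u$, which vanishes at the saddle. On the loop,

$$\frac d{dt}\big(Qe^{-i\vartheta}\big)=\frac\xi\kappa e^{-i\vartheta},\qquad \frac d{dt}\big(\bar ue^{-i\vartheta}\big)=e^{-i\vartheta}.$$

Integration by parts gives

$$\rho^{n-1}I=-(n-1)\int(\rho Q)(\rho\bar u)^{n-2}e^{-in\vartheta}\,dt .$$

Here $\rho Q=e^{-\sigma}-1+\rho^2(e^\sigma-1)+i\rho\xi$. By (12), $\rho|u|\le1$ and $|\rho Q|\le C\min(\sigma,1)$. Moreover $\kappa\le3/\rho$, so $\sigma=O(|\log\rho|)$. Hence $\rho|u|\to1$ uniformly on the loop as $\rho\to0$.

Where $\kappa\ge1/\rho$, the argument of $u$ decreases at a rate of at least $1/\rho-2\rho$. Since $\xi$ has one sign on each half of the loop, this part lasts a time $O(\rho)$. Its contribution to the integral is $O(\rho)$.

Where $\kappa\le1/\rho$, we have $W_\rho\ge cW_0$ with $c>0$ independent of small $\rho$. This is clear for $\sigma\le1$. For $\sigma\ge1$ it follows from $\rho^2\le e^{-\sigma}$, which gives $W_\rho\ge\sinh\sigma-\sigma$. In the variable $\sigma$, the integrand is thus dominated by the integrable function $C\min(\sigma,1)/\sqrt{W_0}$.

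Now fix $\sigma>0$ and let $\rho\to0$. Then $\rho u\to-i$ and $\rho Q\to e^{-\sigma}-1$. The bounds above show that the corresponding times $t$ stay bounded. Since $p=ue^{i\vartheta}$ has unit speed, $\rho ue^{i\vartheta}-\rho u(0)\to0$.

The number $u(0)$ is purely imaginary with $\mathrm{Im}\,u(0)>-\rho$, so $\rho u(0)\to i$. Hence $e^{i\vartheta}\to-1$ on both halves of the loop. Dominated convergence gives

$$\rho^{n-1}I\to-2(n-1)(-i)^n\int_0^\infty\frac{1-e^{-\sigma}}{\sqrt{2(e^\sigma-1-\sigma)}}\,d\sigma\neq0.\qquad∎$$

Fix such a $\rho$. Then $M=-aD+|c_nI|\cos(n\vartheta_0-\text{const})$. At $a=|c_nI|/D>0$ this function has a nondegenerate double zero in $\vartheta_0$, and $\partial_aM\ne0$. Restoring $\eta=h^{n-2}$, we obtain a generically unfolding quadratic tangency for every small $h>0$. It has $\alpha>0$ and depends continuously on $h$.

Along the saddle orbit $\mathrm{Im}\,Z<0$, so (4) gives $|\lambda\Lambda|<1$. As $h\to0$, the multipliers tend to those of the unperturbed saddle, whose product is $1$. The ratio $\log|\lambda|/\log|\Lambda|$ thus tends to $-1$ without being equal to it. It is therefore irrational for some arbitrarily small $h$, and the tangency is then good. Lemma 2 completes the proof of Theorem 1. ∎

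*Finite networks.—* To prove Theorem 2, we unfold the tangency of Proposition 1 by varying the leaf instead of the parameters. Write $N=N_B\ge4$. The configurations $b=(b_1,\dots,b_N)$ with $c_1=0$ and $|c_2|<1$ form a manifold $\mathcal B$ of dimension $N-2$.

We first construct an arc $b(q)$ in $\mathcal B$ with $|c_2|=q$, for $q$ near $2/5$.

For $N=5$, take the points $1,e^{\pm is_1},e^{\pm is_2}$ with $\cos s_{1,2}=-\frac14\pm s$. Then $c_2=\frac85s^2-\frac12$, and we use $s$ near $1/4$.

For $N\ne5$, take $L_1$ copies of the pair $\pm1$ and $L_2$ copies of the pair $\pm e^{is}$, with $0\le L_1-L_2\le1$. If $N$ is odd, add the three cube roots of unity. Then $c_2=p_1+p_2e^{2is}$ with $p_i=2L_i/N$, and

$$p_1-p_2\le\tfrac13<\tfrac25<\tfrac47\le p_1+p_2 .$$

Hence $s$ and $\arg c_2$ are smooth functions of $q$ near $2/5$, with derivatives bounded uniformly in $N$.

Fix $\sin\beta=2/5$ and rotate $b(q)$ so that $c_2=-iqe^{i\beta}$. Then $|\partial_q^rc_j|\le C_rj^r$ for all $j$, $r$ and $N$. Solve (8) for $q=q(a)$, and fix $\varepsilon$ as in Proposition 1. The values of $\alpha$ and $\delta$ are now independent of $a$.

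As $h\to0$, the families (5) on the leaves $b(q(a))$ converge in $C^\infty$ to the family of Proposition 1, uniformly in $N$. Lemma 2 therefore applies for all $N$ at one point $(\Delta,k,\alpha)$. By the same uniform bounds, it applies on a neighborhood $\mathcal U$ of that point which does not depend on $N$.

Fix a parameter in $\mathcal U$ and the two population sizes. Let $\mathcal C\subset\mathbb T^{N_A+N}$ be the set of initial phases with the four properties in Theorem 2. It is a Borel set. The map

$$\mathcal B\times\mathcal M\times\mathbb T\to\mathbb T^{N_A+N}$$

that reconstructs the phases is a submersion. Indeed, the Möbius orbits are transverse to $\mathcal B$, because $w\mapsto w-c_2\bar w$ is invertible.

A thin tube around the arc $b(q(a))$ in $\mathcal B$ is foliated by $C^\infty$-close arcs. By Lemma 2, each of them contains a set of positive length whose leaves carry a chaotic PS state. On each such leaf, property 2 provides a set of positive volume in $\mathcal M$.

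Along these orbits $w$ stays in a compact subset of $\mathbb D$, so initially distinct B phases stay separated. Configurations with coinciding phases form a null set. By Tonelli's theorem, the preimage of $\mathcal C$ has positive measure. A submersion pulls null sets back to null sets, so $\mathcal C$ has positive measure. ∎

*Equal couplings.—* Finally we prove Theorem 3. Now $k=1$ and

$$Z=w-\eta\,\ell\,\bar we^{-2i\vartheta},\qquad \ell=1-|w|^2 .$$

Put $2\alpha=\eta a$, $\xi=\mathrm{Re}\,w$ and $\Omega=\Delta+2\,\mathrm{Im}\,w$. At $\eta=0$, Eq. (3) gives

$$\dot\vartheta=\Omega,\qquad \dot\Omega=-2\xi\Omega,\qquad \dot\ell=-\xi\ell,\qquad \frac d{dt}\big(\bar we^{-i\vartheta}\big)=\frac\ell2e^{-i\vartheta}.\tag{14}$$

So $E=\log(\Omega/\ell^2)$ is conserved.

Write $\Delta=(1+3r^2)/(2r)$ with $r<1$ close to $1$. Then $w=-ir$ is an equilibrium, the unstable PS state of [3]. Set $\gamma^2=(1-r^2)/(8r^2)$ and $v=\ell/(1-r^2)$. On the level set of $E$ through the equilibrium,

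$$\Omega=4r\gamma^2v^2,\qquad \mathrm{Im}\,w=-r+2r\gamma^2(v^2-1),\qquad \xi^2=4r^2\gamma^2(v-1)^2\big[1-\gamma^2(v+1)^2\big].$$

The equilibrium is thus a saddle with a homoclinic loop. We parametrize the loop by

$$\gamma(v+1)=\cos\phi,\qquad \xi=2r\gamma(v-1)\sin\phi,\qquad |\phi|<\arccos2\gamma .$$

Along it,

$$\dot\phi=2r\gamma^2v(v-1),\qquad \frac{d\vartheta}{d\phi}=2+\frac{2\gamma}{\cos\phi-2\gamma}.\tag{15}$$

Since $dE(-iw)=-2\xi/\Omega$, the Melnikov function again has the form (13), with $n=2$ and $D>0$. Its oscillating part has amplitude proportional to $|J|$, where

$$J=\int\frac\xi\ell\,\bar w\,e^{-2i\vartheta}\,dt .$$

By (14),

$$\frac d{dt}\Big[\Big(1+\frac{iv\bar w}r\Big)\frac{\bar w}\ell e^{-2i\vartheta}\Big]=\Big[\frac\xi\ell\,\bar w+\frac12\Big(1+\frac{iv\bar w}r\Big)\Big]e^{-2i\vartheta}.$$

On the loop, $1+iv\bar w/r=(v-1)(2\gamma ve^{i\phi}-1)$, which vanishes at both ends. Therefore

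$$4r\gamma J=\int\Big[\frac1{\cos\phi-\gamma}-2e^{i\phi}\Big]e^{-2i\vartheta}\,d\phi .$$

Where $\cos\phi\ge3\gamma$, Eq. (15) gives $\vartheta=2\phi+O(\gamma|\log\gamma|)$. Hence $e^{-2i\vartheta}=1+O(\cos\phi)+O(\gamma|\log\gamma|)$ there. The remaining range contributes $O(1)$. Thus

$$4r\gamma J=2\log(1/\gamma)+O(1),$$

which is nonzero when $\Delta$ is close to $2$.

The argument following Lemma 4, with $\eta$ in place of $h$, now gives a good tangency for some arbitrarily small $\eta$. Lemma 2 applies to $\nu$ and to all weakly nearby measures. These include empirical measures of $N_B$ distinct points for every large $N_B$. ∎

*Conclusions.—* Two populations of identical phase oscillators, coupled only to each other and only through the first harmonic, can sustain a rhythm in which one population is synchronized and the other skips cycles chaotically. Noise, disorder, delays and self-coupling are all unnecessary. Among admissible leaves, the OA manifold is the only one on which partial synchrony stays regular for all parameters. The chaotic states are stable against desynchronization of A because A synchronizes at exactly the rate at which the PS dynamics contracts volume.

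Our results establish existence and give no estimate of size. The attractors, their basins and the set $\mathcal U$ may be very small, and the probability in Theorem 2 is not bounded below uniformly in $N_B$. We have not treated leaves with a cluster of mass $\ge1/2$, or states in which neither population is synchronized. It also remains open how much of this chaos survives weak noise or heterogeneity, which destroy the invariance of the leaves.
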